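# An Exponential Lower Bound for Weighted Ensembles of Narrow Polyhedral Decision Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study weighted votes whose members are arbitrary functions of $L$ linear decision rules in $R^n$, such as committees, or threshold networks of any depth with $L$ units in the first layer. For $W\ge 14n^2L$ we construct two compact subsets of the unit cube, at distance at least $1/W$, that are separated by one threshold network with two hidden layers of at most $W$ units each. Every ensemble that separates them without error has at least $(W/(Cn^{11}L))^{n/28}$ members, whatever its weights, where $C$ is an absolute constant. For $L\ge n$, at most $(9W/L)^n$ real-valued members suffice. Exponential bounds also follow for ReLU classifiers of fixed depth and fixed polynomial width that vote with their labels, and for the number of leaves in forests of linear decision trees of fixed polynomial depth.

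**Keywords:** committee decision rule, ensemble, separation of two sets, threshold network, lower bound.

## INTRODUCTION

Let $A$ and $B$ be subsets of $R^n$, where $n\ge2$ throughout. Learning by weighted voting amounts to choosing rules $h_1,\dots,h_k$ from a given class and real numbers $w_0,\dots,w_k$ so that

$$f=\sum_{i=1}^k w_ih_i-w_0 \tag{1.1}$$

is positive on $A$ and negative on $B$. We then say that the *ensemble* (1.1) with $k$ *members* *separates* $A$ and $B$. We write $[P]$ for 1 if the statement $P$ is true and for 0 otherwise.

**Definition 1.1.** A rule $h$ has *width* $L$ if

$$h(x)=\psi\big([l_1(x)>0],\dots,[l_L(x)>0]\big)$$

for some affine functions $l_i$ and an arbitrary function $\psi:\{0,1\}^L\to R$.

Mazurov's committees are ensembles of rules of width 1. An $(s,t,q)$-committee of Kobylkin and Khachai [2] is itself a rule of width $q$, up to its values on finitely many hyperplanes. So is a convex polyhedron with $q$ facets. A threshold network in which only $L$ units read the input has width $L$, regardless of its depth and total size.

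**Theorem 1.1 [1].** *Disjoint finite sets $A,B\subset R^n$ can be separated by a committee with at most $|A\cup B|$ elements.*

Existence results for infinite sets are obtained in [2]. The main construction there joins many small committees with exponentially varying weights. Disjoint compact sets can always be separated by rules of width 1, by universal approximation [3]. For such sets, the discriminative power of an ensemble is therefore a matter of its size.

**Problem.** Two sets, well apart from each other, are separated by one small network of width $W$. How many rules of a smaller width $L$ must vote in order to separate them, if the weights are unrestricted?

**Theorem 1.2.** *There is an absolute constant $C$ with the following properties.*

*(a) If $n\le L\le W$, every rule of width $W$ is a sum of at most $(9W/L)^n$ rules of width $L$.*

*(b) If $L\ge1$ and $W\ge14n^2L$, there are explicit compact sets $A,B\subset[0,1]^n$, at distance at least $1/W$, that are separated by a threshold network with two hidden layers of at most $W$ units each. Every ensemble of $k$ rules of width $L$ that separates these sets satisfies*

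$$k\ \ge\ \left(\frac{W}{Cn^{11}L}\right)^{n/28}. \tag{1.2}$$

Thus the worst-case answer is $(W/L)^{\Theta(n)}$ when $L\ge n$ and $W/L$ exceeds a fixed polynomial in $n$. Part (b) is the main result. It does not follow from counting parameters: the target network has a short description, whereas one member can have about $(L/n)^n$ free values. The ensemble is also unconstrained between $A$ and $B$, so it need not use any hyperplane of the target.

For Boolean inputs, classical exponential bounds for votes of threshold gates restrict the weights in the top layer [4] or in the bottom layer [5, 6]. The communication method [7] extends to members made of sufficiently few threshold gates, again with small voting weights.

For real inputs, the closest results are the depth separations of Eldan and Shamir [8] and Daniely [9], from which we take the idea of an oscillating radial target. Later separations treat constant accuracy [10], Gaussian and product distributions [11, 12], and greater depths [13]. Several allow unrestricted weights. They are stated for mean-square approximation, whereas the sum (1.1) can have the right sign everywhere and still be a poor approximation to the labels. In Theorem 1.2 only the sign matters, $L$ may be much larger than $n$, and the members may be deeper than the target. We know of no earlier bound of this kind.

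The main step of the proof rewrites an ensemble with coefficients that are iterated jumps of $f$. These are controlled by the values of $f$, however large the original weights are. Iterated jumps along flags, and the degree bound behind part (a), go back to Varchenko and Gel'fand [14]. We also use a geometric analogue of random restrictions [15] and the discriminator argument of [4].

## DEFINITION OF COMPLEXITY FOR A POLYHEDRAL RULE

We begin with the upper bound.

**Proof of Theorem 1.2(a).** The bits $b_i=[l_i>0]$ of $n+1$ affine functions on $R^n$ omit some pattern. Indeed, there is a nontrivial identity $\sum a_il_i\equiv a$. After a change of sign, either $a<0$, or $a=0$ and some $a_i>0$. In both cases the pattern $b_i=[a_i>0]$ is impossible.

The product of the corresponding factors $b_i$ and $1-b_i$ vanishes identically. This expresses $b_1\cdots b_{n+1}$ through monomials of lower degree. Hence a rule of width $W$ is a polynomial of degree at most $n$ in its $W$ bits.

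Split the bits into $G=\lceil W/\lfloor L/n\rfloor\rceil$ groups of size at most $L/n$, so that $n\le G\le3nW/L$. Assign each monomial to a union of $n$ groups that contains its bits. The monomials assigned to one union add up to a rule of width $L$. There are $\binom Gn\le(eG/n)^n\le(9W/L)^n$ unions. ∎

The lower bound holds for a larger class of members. Call a rule *polyhedral* if $R^n$ is covered by finitely many closed convex $n$-dimensional polyhedra with disjoint interiors, and the rule is constant on each interior. These polyhedra are its *cells*. They need not meet face to face.

A *chain of length $j$* is a sequence $F_0\supset F_1\supset\dots\supset F_j$ in which $F_0$ is a cell and each $F_i$ is a facet of $F_{i-1}$. The chain *meets* a set if $F_j$ does. A *flat* is an affine subspace.

**Definition 2.1.** A polyhedral rule has *complexity* at most $L$ if its cells can be chosen as follows. For every $j=1,\dots,n$ and every $j$-dimensional coordinate subspace, almost every translate of that subspace meets at most $L^j$ chains of length $j$.

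**Theorem 2.1.** *(a) A rule of width $L$ has complexity at most $2L$.*

*(b) Consider a feedforward network with a threshold output unit and $d$ hidden layers, each containing at most $w$ ReLU or threshold units. Its rule has complexity at most $2(dw+1)(w+1)^d$.*

**Proof.** (a) Take the cells of the arrangement of the $L$ hyperplanes. The affine hull of $F_i$ is cut from that of $F_{i-1}$ by one of the hyperplanes. So there are at most $L^j$ sequences of hulls. Fix one. Almost every translate meets its last flat in at most one point, and this point determines $F_j$. Given $F_i$, there are at most two choices of $F_{i-1}$ with the prescribed hull. This gives at most $(2L)^j$ chains.

(b) Record for each unit whether its argument is positive. Once the records of the earlier layers are fixed, the arguments in a layer are affine functions of $x$. The points with a given record therefore form a convex region defined by at most $S=dw+1$ affine inequalities. Take as cells the closures of the regions with nonempty interior. Each face of a cell has at most $S$ facets.

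On a $j$-dimensional flat, $w$ affine functions produce at most $\sum_{i\le j}\binom wi\le(w+1)^j$ patterns. This follows from Sauer's lemma, since any $j+1$ of them omit a pattern. So the flat meets at most $2(w+1)^{dj}$ regions. Almost every translate that meets a cell meets its interior. It therefore meets at most $2(w+1)^{dj}S^j$ chains of length $j$. ∎

## EXPANSION OF AN ENSEMBLE IN ITS JUMPS

A *polyhedral function* on a flat $X$ is a finite linear combination of indicators of convex polyhedra of full dimension in $X$. We identify functions that agree almost everywhere on $X$. Such a function $u$ is locally constant outside finitely many hyperplanes of $X$, which we call *exceptional*.

For each hyperplane $Y$ of $X$, fix a positive side. The one-sided limits $u^+$ and $u^-$ are polyhedral functions on $Y$. The following properties are immediate.

1. The maps $u\mapsto u^\pm$ are linear. They preserve equalities and nonstrict inequalities that hold almost everywhere on an open set.
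2. If $u$ is the indicator of a set defined by at most $r$ affine inequalities, then so are $u^+$ and $u^-$.
3. Let $u$ be the indicator of a convex polyhedron $F$. Then $u^+-u^-=\pm1_{F'}$ if $F$ has a facet $F'$ in $Y$, and $u^+-u^-=0$ otherwise.

A *flag* $\Phi$ of length $|\Phi|=j$ is a sequence of flats $R^n=X_0\supset\dots\supset X_j=X_\Phi$, each a hyperplane of the preceding one. For a polyhedral function $f$ on $R^n$ and $\sigma\in\{+1,-1\}^j$, successive one-sided limits give a *trace* $f_\Phi^\sigma$ on $X_\Phi$. The *iterated jump* is

$$J_\Phi f=\sum_\sigma\sigma_1\cdots\sigma_j\,f_\Phi^\sigma. \tag{3.1}$$

For $j=0$, both the trace and the jump are $f$ itself.

Let $\Omega\subset R^n$ be nonempty, open and convex. Call $\Phi$ *active* in $\Omega$ if $|\Phi|=0$, or if $J_\Phi f\ne0$ on a subset of positive measure of $X_\Phi\cap\Omega$. By properties 1 and 3, there are finitely many active flags, and every initial segment of an active flag is active.

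**Lemma 3.1.** *For each active flag $\Phi$, choose any point $o_\Phi\in X_\Phi\cap\Omega$ outside the exceptional hyperplanes of $J_\Phi f$. Then, almost everywhere on $\Omega$,*

$$f=\sum_{\Phi\text{ active}}\pm J_\Phi f(o_\Phi)\,1_{P_\Phi}, \tag{3.2}$$

*where each $P_\Phi$ is defined by at most $|\Phi|$ affine inequalities.*

**Proof.** Fix an active flag $\Phi$, and put $X=X_\Phi$, $u=J_\Phi f$ and $o=o_\Phi$. Write each exceptional hyperplane of $u$ as $Y=\{l_Y=0\}$ with $l_Y(o)<0$. If $l_Y(x)>0$, the segment from $o$ to $x$ crosses $Y$ at

$$\pi_Y(x)=\frac{l_Y(x)\,o-l_Y(o)\,x}{l_Y(x)-l_Y(o)}.$$

For almost every $x\in X\cap\Omega$, the segment crosses these hyperplanes one at a time. Adding the jumps along it gives

$$u(x)=u(o)+\sum_{Y:\ l_Y(x)>0}\pm\,(J_{(\Phi,Y)}f)(\pi_Y(x)). \tag{3.3}$$

Here $(\Phi,Y)$ is the extended flag, and the signs do not depend on $x$. By convexity, $\pi_Y(x)\in\Omega$. Preimages of null sets under $\pi_Y$ are null, so inactive extensions can be omitted.

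For an affine function $l$, and where $l_Y(x)>0$, the condition $l(\pi_Y(x))>0$ is equivalent to

$$l_Y(x)\,l(o)-l_Y(o)\,l(x)>0.$$

This is an affine inequality in $x$. Hence a set defined by $i$ inequalities in $Y$ contributes to (3.3) a set defined by $i+1$ inequalities in $X$.

Start with the flag of length zero and apply (3.3) recursively. Every active flag occurs once, and (3.2) follows. ∎

We shall choose $o_\Phi$ by averaging over $X_\Phi\cap\Omega$. This requires a region $\Omega$ whose intersection with each relevant flat is either empty or large. Put

$$r=\lfloor n/8\rfloor,\qquad p=\lceil n/2\rceil.$$

We use two classical facts (see [16]). By Brunn's theorem, the $d$th root of the volume of parallel $d$-dimensional sections of a convex body is concave on its support. By John's theorem, a $d$-dimensional convex body contains an ellipsoid with at least $d^{-d}$ times its volume.

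**Lemma 3.2.** *Let $D$ be an open ball of radius $\delta$, and let at most $K$ flats of codimension at most $r$ be given. There is a nonempty open convex set $\Omega\subset D$ with the following property. If a given flat $X$ meets $\Omega$, then $X\cap\Omega$ contains an ellipsoid, open in $X$, whose $p$ longest semiaxes are at least*

$$\rho=\delta\,(2n)^{-3}K^{-3/n}. \tag{3.4}$$

**Proof.** Let $v_d$ be the volume of the unit $d$-ball, and put $\tau_d=v_d\delta^d/(2^nK)$. Start with $\Omega=D$.

Suppose that a given flat $X$ of dimension $d<n$ meets $\Omega$ in a set of $d$-volume less than $\tau_d$. Consider the vectors $y$ orthogonal to $X$ for which $(X+y)\cap\Omega$ has volume at least $\tau_d$. By Brunn's theorem they form a convex set, and it does not contain $0$. So some unit vector $e$ orthogonal to $X$ satisfies $(e,y)\ge0$ on this set. Keep only the sections of $\Omega$ with $(e,y)>0$.

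The new set is open and convex, and it misses $X$. A product of two balls of radius $2^{-1/2}$ lies in the unit ball, so $v_dv_{n-d}\le2^{n/2}v_n$. The volume removed is therefore at most

$$\tau_d\,v_{n-d}\,\delta^{n-d}\le\frac{\operatorname{vol}D}{2K}.$$

Repeat this step as long as possible. Each flat is treated at most once, so the final set has volume at least $\frac12\operatorname{vol}D\ge\tau_n$. Every given flat of dimension $d\le n$ that meets it now has a section of volume at least $\tau_d$.

By John's theorem, that section contains an open ellipsoid with semiaxes $\delta\ge a_1\ge\dots\ge a_d$ such that

$$(a_p/\delta)^{d-p+1}\ge\prod_{i=1}^d(a_i/\delta)\ge(2n)^{-n}K^{-1}.$$

Since $d-p+1\ge n/3$, we obtain $a_p\ge\rho$. ∎

The next lemma shows that, on such an ellipsoid, no term of (3.2) can follow a radial oscillation.

**Lemma 3.3.** *Let $E$ be an ellipsoid, open in a flat $X$, whose $p$ longest semiaxes are at least $\rho$. Let $m\rho^2\ge1$. There is a probability measure $\mu$ on $E$, absolutely continuous on $X$, such that*

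$$\left|\int_P e^{i\omega|x-c|^2}\,d\mu(x)\right|\le\varepsilon:=(2\sqrt n)^n(m\rho^2)^{-3n/16} \tag{3.5}$$

*for every $c\in R^n$, every real $\omega$ with $|\omega|\ge2\pi m$, and every $P\subset X$ defined by at most $r$ affine inequalities.*

**Proof.** Let $V$ be the linear span of the $p$ longest axes, with orthonormal coordinates $y_1,\dots,y_p$. Put $a=\rho/(2\sqrt n)$ and

$$\chi(y)=a^{-p}\prod_{j=1}^p\max(0,\,1-|y_j|/a).$$

This probability density is supported in the ball $|y|\le\rho/2$. Its Fourier transform is nonnegative. Hence $\chi$ is a mixture of characters $e^{i(\xi,y)}$ of total mass $\chi(0)=a^{-p}$.

Let $x_0$ be uniform in the ellipsoid $E$ shrunk by half about its center, and let $y$ be independent of $x_0$ with density $\chi$. Take $\mu$ to be the law of $x_0+y$. It suffices to prove (3.5) with $x_0$ fixed.

The indicator of $P$ is invariant along some subspace $U\subset V$ of dimension $b=p-r\ge3n/8$. For $\theta>0$ and real $\zeta$, the Gaussian integral formula gives

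$$\left|\int_U e^{-(\theta-i\omega)|u|^2+i(\zeta,u)}\,du\right|\le(\pi/|\omega|)^{b/2}\le m^{-b/2}.$$

Expand $\chi$ in characters and let $\theta\to0$. For every $y'\in V\cap U^\perp$ we get

$$\left|\int_U\chi(y'+u)\,e^{i\omega|x_0+y'+u-c|^2}\,du\right|\le a^{-p}m^{-b/2}.$$

The relevant $y'$ lie in an $r$-dimensional cube of side $\rho$. Integration over $y'$ gives the bound

$$\rho^ra^{-p}m^{-b/2}=(2\sqrt n)^p(m\rho^2)^{-b/2}\le\varepsilon.\qquad∎$$

## NECESSARY SIZE OF AN ENSEMBLE THAT DISCRIMINATES BETWEEN TWO SYSTEMS OF SHELLS

Let $N$ and $m$ be positive integers, and put $Q=[0,N]^n$. The function

$$\varphi(x)=\sum_{i=1}^n\left(x_i-\lfloor x_i\rfloor-\tfrac12\right)^2$$

is the squared distance from $x$ to the nearest center of a unit lattice cube. It is continuous and $\sqrt n$-Lipschitz. Define

$$\begin{aligned}A&=\{x\in Q:\ \operatorname{dist}(m\varphi(x),Z)\le\tfrac16\},\\ B&=\{x\in Q:\ \operatorname{dist}(m\varphi(x),Z+\tfrac12)\le\tfrac16\}.\end{aligned} \tag{4.1}$$

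Within each unit cube these compact sets form alternating concentric shells. The distance between them is at least $1/(6m\sqrt n)$.

**Theorem 4.1.** *Let an ensemble of $k$ polyhedral rules of complexity at most $L$, with arbitrary real weights, separate the sets (4.1), possibly after removal of a null set. Put $\lambda=\max(1,L/N)$. Then*

$$k\ \ge\ \left(\frac{m}{C_0\,n^9\lambda^2}\right)^{n/28}, \tag{4.2}$$

*where $C_0$ is an absolute constant.*

**Proof.** Let $f$ be the function (1.1), and put

$$\kappa=k^{1/n},\qquad K=(9\kappa)^n,\qquad\delta=\frac1{2\lambda(9\kappa)^8}.$$

The number (3.4) is then $\rho=\big(16\lambda n^3(9\kappa)^{11}\big)^{-1}$. We shall show that

$$m\rho^2\le(144\,\kappa\sqrt n)^{16/3}. \tag{4.3}$$

Since $6+8/3<9$ and $22+16/3<28$, this implies $m\le C_0\lambda^2n^9\kappa^{28}$, which is (4.2).

We may assume that $m\rho^2\ge1$. With $\varepsilon$ from (3.5), it suffices to prove

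$$12\cdot2^rK\varepsilon\ge1. \tag{4.4}$$

Indeed, $12\cdot2^r\le8^n$, so taking $n$th roots in (4.4) gives (4.3). In proving (4.4), we may also assume that $\varepsilon<1/12$.

STAGE 1. We find a ball that meets few chains, all of them short. Chains are counted over all $k$ members.

Choose $z$ uniformly among the points of $Q$ whose coordinates all have fractional part in $[1/4,3/4]$. These points occupy volume $(N/2)^n$. The open ball $D$ of radius $\delta$ about $z$ lies in one unit cube of $Q$.

Let $T_j(z)$ count the chains of length $j$ for which $z=y+v$, where $y\in F_j\cap Q$, the vector $v$ is orthogonal to $F_j$, and $|v|<\delta$. For a single chain, such points $z$ occupy volume at most $(2\delta)^j\operatorname{vol}_{n-j}(F_j\cap Q)$.

By the Cauchy–Binet formula, $\operatorname{vol}_{n-j}(F_j\cap Q)$ is at most the sum of the volumes of its $\binom nj$ coordinate projections of dimension $n-j$. Fix one projection. By Definition 2.1, almost every point of the projected cube is covered by at most $kL^j$ chains. Therefore

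$$\mathbf E\,T_j\le\left(\frac2N\right)^n(2\delta)^j\binom nj kL^jN^{n-j}\le2^nk\binom nj(9\kappa)^{-8j}.$$

It follows that

$$\mathbf E\sum_{j>r}T_j\le(4/9)^n<\tfrac12,\qquad\mathbf E\sum_{j\ge1}jT_j\le n4^nk.$$

By Markov's inequality, we can fix $z$ so that $T_j=0$ for all $j>r$ and

$$\sum_{j\ge1}jT_j\le2n4^nk\le K-1.$$

Suppose that a chain of length $j\ge1$ meets $D$. The point $y$ of $F_j$ nearest to $z$ lies in the relative interior of some face of $F_j$, possibly $F_j$ itself, and $z-y$ is orthogonal to that face. Extend the chain down to this face. The result is counted by $T_{j'}$ for some $j'\ge j$. A chain of length $j'$ has $j'$ initial segments of positive length. Hence at most $K-1$ chains of positive length meet $D$, and each has length at most $r$.

STAGE 2. We construct the test measures.

Apply Lemma 3.2 to $D$. As the given flats, take $R^n$ and the affine hulls of the last faces of the chains just counted. Let $\Omega$ be the resulting set.

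By property 3, $J_\Phi f$ for $|\Phi|\ge1$ is a linear combination of the indicators of the last faces of chains whose affine hulls form $\Phi$. So at most $K$ flags are active in $\Omega$. Each has length at most $r$ and ends in one of the given flats. Lemmas 3.2 and 3.3 supply a measure $\mu_\Phi$ on $X_\Phi\cap\Omega$ for every active flag.

Let $\Lambda$ be the 1-periodic function equal to $\max(0,1-6|u|)$ for $|u|\le1/2$. Its Fourier coefficients are nonnegative, their sum is 1, and the constant coefficient is $1/6$. Put

$$g(x)=\Lambda(m\varphi(x))-\Lambda(m\varphi(x)-\tfrac12).$$

The two terms have disjoint supports, so $|g|$ is their sum. On $D$ we have $\varphi(x)=|x-c|^2$ for a fixed point $c$. Apply (3.5) to each nonconstant term of the Fourier series. For every $P$ defined by at most $r$ affine inequalities, we obtain

$$\left|\int_Pg\,d\mu_\Phi\right|\le2\varepsilon,\qquad\int|g|\,d\mu_\Phi\ge\tfrac13-2\varepsilon>\tfrac16. \tag{4.5}$$

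The subsets of $\Omega$ where $g>0$ and where $g<0$ are open, and they lie in $A$ and in $B$, respectively. Since $f$ separates $A$ and $B$, property 1 gives

$$f_\Phi^\sigma\,g=|f_\Phi^\sigma|\,|g|\quad\text{almost everywhere on }X_\Phi\cap\Omega. \tag{4.6}$$

STAGE 3. We eliminate the weights.

Let $\nu_\Phi$ be the probability measure proportional to $|g|\,\mu_\Phi$, and define

$$M=\max_{\Phi\text{ active}}\ \max_\sigma\int|f_\Phi^\sigma|\,d\nu_\Phi.$$

The flag of length zero shows that $M>0$.

By (3.1), the $\nu_\Phi$-mean of $|J_\Phi f|$ is at most $2^rM$. Since $\nu_\Phi$ is absolutely continuous on $X_\Phi$, we can choose $o_\Phi$ outside the exceptional hyperplanes with $|J_\Phi f(o_\Phi)|\le2^rM$. Lemma 3.1 now gives, almost everywhere on $\Omega$,

$$f=\sum_{\Phi\text{ active}}c_\Phi1_{P_\Phi},\qquad\sum_\Phi|c_\Phi|\le2^rKM. \tag{4.7}$$

Let the maximum $M$ be attained at the flag $\Psi$ and the signs $\sigma$. Take the corresponding trace of (4.7). By properties 1 and 2, it represents $f_\Psi^\sigma$ with the same coefficients, using sets that are still defined by at most $r$ inequalities. Then (4.5) and (4.6) yield

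$$\frac M6\le\int|f_\Psi^\sigma|\,|g|\,d\mu_\Psi=\int f_\Psi^\sigma\,g\,d\mu_\Psi\le2\varepsilon\cdot2^rKM.$$

Division by $M$ gives (4.4). ∎

**Example.** One small network separates the sets (4.1). Put $G=7nm$. The first layer consists of the units $[x_i>j/G]$, where $1\le i\le n$ and $1\le j<NG$. There are fewer than $7n^2mN$ of them.

In each summand of $\varphi$, replace $x_i$ by the midpoint of its grid interval. The resulting function $\tilde\varphi$ is affine in the outputs of the first layer, and $|m\tilde\varphi-m\varphi|\le1/14$ on $Q$. The second layer consists of the units

$$y_j=[m\tilde\varphi>\tfrac14+\tfrac j2],\qquad j=0,\dots,mn.$$

Since $1/6+1/14<1/4$, the number of these units that fire is even on $A$ and odd on $B$. Hence $\frac12-\sum_j(-1)^jy_j$ is positive on $A$ and negative on $B$.

**Proof of Theorem 1.2(b).** Take $N=2L$ and $m=\lfloor W/(14n^2L)\rfloor$, so that $m\ge W/(28n^2L)$. Each hidden layer in the example has at most $7n^2mN\le W$ units. By Theorem 2.1(a), rules of width $L$ have complexity at most $N$. So Theorem 4.1 applies with $\lambda=1$ and gives (1.2) with $C=28C_0$.

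Finally, scale $Q$ to the unit cube. Widths are unchanged, and the distance between the sets is at least $1/(6mN\sqrt n)\ge1/W$. ∎

**Remark.** For these particular sets and $L\ge2n$, two-valued members achieve an upper bound of the same form as in part (a). On each axis, group the grid intervals that are congruent modulo 1 into at most $8n$ groups of at most $L/(2n)$ intervals. The indicator of a product of such groups has width $L$, and the network in the example is constant on the product. There are at most $(8nG)^n\le(4W/L)^n$ products.

**Corollary 4.1.** *Fix a positive integer $a$. For every $n\ge2$ there are compact sets $A_n,B_n\subset[0,1]^n$, at distance $n^{-O(1)}$, that are separated by a threshold network with two hidden layers and $n^{O(1)}$ units. The implied constants depend on $a$. With arbitrary real voting weights, separation of these sets requires:*

*(i) at least $n^n$ members, if the members are $(s,t,q)$-committees with $q\le n^a$, or threshold networks of any depth in which at most $n^a$ units read the input;*

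*(ii) at least $n^n$ members, if the members are ReLU networks with threshold outputs and at most $a$ hidden layers of at most $n^a$ units;*

*(iii) at least $n^n$ leaves in total, if the members are decision trees of depth at most $n^a$ with arbitrary linear tests and real leaf values.*

**Proof.** A tree is a weighted sum of the indicators of its leaves, and each indicator has width $n^a$. In all three cases, Theorem 2.1 bounds the complexity of the resulting members by an integer $N=n^{O(1)}$. Use the sets (4.1) with this $N$ and $m=\lceil C_0n^{37}\rceil$. Apply Theorem 4.1 and the example, and then scale to the unit cube. ∎

**Remark.** For $N=1$ the sets (4.1) form a single family of concentric shells. This is a bounded radial counterpart of the example of odd and even integers in [2]. For these sets the bound (4.2) is at least $2^n$ whenever $1\le L\le c\sqrt m/n^{9/2}$, where $c>0$ is an absolute constant.

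## CONCLUSIONS

Weighted voting can make up for narrow members, but the cost can be exponential in the dimension. When $L\ge n$ and $W/L$ exceeds a fixed polynomial in $n$, replacing one rule of width $W$ by rules of width $L$ takes $(W/L)^{\Theta(n)}$ members in the worst case. The lower bound holds for a target network with $O(W)$ units, for classes at distance at least $1/W$, and for all voting weights.

The proof requires piecewise-constant members and correct classification almost everywhere on $A\cup B$. It does not cover averages of real-valued ReLU outputs, a positive error rate, or Boolean inputs. We have not tried to optimize the exponents 11 and $1/28$.
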